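\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\sfc}{\mathsf c}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\dd}{\,\mathrm d}

\title{\bf Exact second-order mean squared error and half-integer phase transitions for fractional state-space models}
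\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trend whose fractional difference of order $d>0$ is white noise is observed with stationary errors. Burman, Ding and Shumway found the leading behavior of the mean squared error (MSE) of the penalized least squares estimator, with a phase transition at $d=1/2$. We determine the MSE through its term of order $1/n$. The expansion is locally uniform in $d$ and requires only a continuous error spectrum. For large penalties the coefficient of $1/n$ has a closed form, which changes at every half-integer. Under slightly more regularity the expansion also holds for weighted least squares, which settles a conjecture of those authors and gives the Gaussian minimax risk up to $o(1/n)$. For colored errors, the unweighted estimator with the balancing penalty attains this risk up to $o(1/n)$ exactly when $d\in(3/4,1]\cup[3/2,2]\cup[5/2,3]\cup\cdots$. We also prove a finite-sample approximation that covers long-memory and nonstationary errors and describes the critical window around $d=1/2$.
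\end{abstract}

\section{Introduction}

A standard way to separate a slowly moving trend from a noisy time series is to treat the trend as random. In the state-space model
\begin{equation}\label{model}
Y_t=\mu_t+\varepsilon_t,\qquad \nabla^d\mu_t=\gamma_t,\qquad 1\le t\le n,
\end{equation}
the errors $\varepsilon_t$ are stationary with autocovariance $\rho$ and spectral density $f$, and the innovations $\gamma_t$ are white noise with variance $\sigma_\gamma^2$. The order $d>0$ need not be an integer. The usual estimate of the trend minimizes
\begin{equation}\label{pls}
\sum_{t=1}^n(Y_t-\mu_t)^2+\nu\sum_{t=\lceil d\rceil+1}^n(\nabla^d\mu_t)^2 .
\end{equation}
For $d=2$ this is the Hodrick--Prescott filter.

Burman, Ding and Shumway \cite[Theorem 3.1]{BDS} studied the MSE of this estimator for fixed $d$. They assumed $\rho(k)=O(|k|^{-2-\delta})$ and scaled $\sigma_\gamma^2$ so that trend and noise have comparable size. With a balanced penalty, they found an MSE of order $n^{-(2d-1)/(2d)}$ for $d>1/2$, of order $\log\log n/\log n$ for $d=1/2$, and of order one for $d<1/2$, together with the leading constants. Their most precise approximation \cite[Theorem A.1]{BDS} then has an unidentified remainder $O(1/n)$. That remainder contains the cost of the two ends of the sample and of the unknown initial conditions.

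In this paper we compute it. Our results are as follows. First, Theorem \ref{main} expresses the MSE as a spectral integral plus an exact term of order $1/n$, and it allows $d$ to vary with $n$. Write $m=\lceil d\rceil$ and $\beta=d-m+1\in(0,1]$. As $\nu\to\infty$, the coefficient of $1/n$ for the estimator \eqref{pls} is
\[
\frac{m^2}{2d}f(0)\quad\text{if }\beta\ge\tfrac12,
\qquad
\frac{(m-1)^2}{2d}f(0)+\frac{\int_0^\pi f(u)(1-\cos u)^{-\beta}\dd u}{\int_0^\pi(1-\cos u)^{-\beta}\dd u}\quad\text{if }\beta<\tfrac12 .
\]
The transition at $1/2$ is therefore repeated, at second order, at $3/2,5/2,\dots$. Second, the same theorem covers weighted least squares, for which the first-order analogue was conjectured in \cite[Remark 3.3]{BDS}. Third, Theorem \ref{finite} gives a finite-sample approximation with no condition on the decay of correlations. Corollary \ref{cor} uses it to treat long memory and the window $d\to1/2$. Finally, Theorem \ref{minimax} compares \eqref{pls} with all estimators, and a further threshold appears at $d=3/4$.

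The closest earlier work besides \cite{BDS} is that of Burman and Shumway \cite{BS}, who obtained leading terms for integer $d$, including for weighted least squares with autoregressive errors. For $d=2$ the smoother weights are known explicitly \cite{CM,dJS}. Two-term eigenvalue asymptotics are known for continuous fractional Sturm--Liouville problems \cite{CK}, and for the Toeplitz matrix with symbol $(2-2\cos u)^d$, $0<d<1$ \cite{Ws}. The penalty matrix in \eqref{pls} is not Toeplitz, and the difference matters at the order studied here. Our proofs borrow two ideas. The description of a large matrix by a Toeplitz part and two corners goes back to Widom \cite{Wi}; see \cite{BoS}. The representation of the graph of a filter by normalized coprime factors comes from control theory \cite{GM}. The main work is to make these tools uniform as $\nu\to\infty$ and to evaluate the limit.

Two questions are not addressed. We do not study parameters selected from the data, and for long-memory errors we bound the boundary term without identifying it.

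Section \ref{sec2} describes the setup. Section \ref{sec3} states the main results and derives Theorem \ref{main} from one proposition. Section \ref{sec4} treats the choice of weights, and Section \ref{sec5} checks the formulas in a solvable case. The remaining proofs are in Appendices \ref{appA} and \ref{appB}.

\medskip\noindent{\bf Conventions.}
We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $a_n\asymp b_n$ if the ratio is bounded away from $0$ and $\infty$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_1$ is the trace norm. The order $d$ always lies in a fixed interval $[d_0,d_1]\subset(0,\infty)$, and $n>\lceil d\rceil$. Unless stated otherwise, constants $C$ depend only on $d_0,d_1$.

\section{Background, assumptions and setup}\label{sec2}

Put $z=e^{\mathrm iu}$ and $s(u)=|1-z|^2$. A function $\phi=\sum_k\phi_kz^k$ on the circle has mean $\av\phi=\phi_0$ and reflection $\check\phi(u)=\phi(-u)$. The notation $\phi(0)$ always refers to $u=0$. We normalize $f=\sum_k\rho(k)z^k$. A sequence $(x_0,x_1,\dots)\in\ell^2$ is identified with $\sum_kx_kz^k$, and time $t$ occupies coordinate $t-1$. Let $P_k$ be the projection on the first $k$ coordinates, and let $Q_k=I-P_k$. Let $T(\phi)=(\phi_{j-k})_{j,k\ge0}$, and let $T_n(\phi)$ be its leading $n\times n$ block. Fractional differencing is given by
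\[
S=T((1-z)^d),\qquad S_n=T_n((1-z)^d).
\]
Throughout,
\[
m=\lceil d\rceil,\qquad \beta=d-m+1,\qquad h=\nu^{1/(2d)},\qquad \theta=\nu\sigma_\gamma^2,\qquad c=(1+\nu s^d)^{-1}.
\]
The number $h$ is the bandwidth of the smoother.

As in \cite[(2.6)]{BDS}, the trend in \eqref{model} is
\[
\bm\mu=\bm\mu_1+S_n^{-1}\bm\gamma,\qquad Q_mS_n\bm\mu_1=0 .
\]
The vector $\bm\mu_1$ carries $m$ initial conditions, and we do not restrict its size.

Let $g$ be a continuous, even, positive working spectrum with $g(0)=1$, and put $W_n=T_n(g)^{-1}$ and $R_n=T_n(f)$. We study
\begin{equation}\label{est}
\widehat{\bm\mu}=G_nW_n\bm Y,\qquad G_n=(W_n+\nu S_n^*Q_mS_n)^{-1},\qquad
\cR_n(g,\nu)=n^{-1}\mathbb E\|\widehat{\bm\mu}-\bm\mu\|^2 .
\end{equation}
The choice $g\equiv1$ gives \eqref{pls}. The choice $g=f/f(0)$ gives the weighted estimator of \cite[Remark 3.3]{BDS} with penalty $\nu/f(0)$.

Let $\cF$ be the space of continuous $\phi$ with $[\phi]^2:=\sum_k|k||\phi_k|^2<\infty$, with norm $\|\phi\|_\cF=\|\phi\|_\infty+[\phi]$. Fej\'er means converge in $\cF$. The Douglas formula
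\[
[\phi]^2=\frac1{4\pi^2}\iint\frac{|\phi(u)-\phi(u')|^2}{|e^{\mathrm iu}-e^{\mathrm iu'}|^2}\dd u\dd u'
\]
shows that $[\phi\psi]\le\|\phi\|_\infty[\psi]+[\phi]\|\psi\|_\infty$. It also shows that the norm is invariant under M\"obius automorphisms of the disc.

Let $\cH(\phi)=(\phi_{j+k+1})_{j,k\ge0}$, whose Hilbert--Schmidt norm is at most $[\phi]$. Let $J_n$ reverse the first $n$ coordinates and annihilate the others. We use the classical identities \cite{BoS,Wi}
\begin{align}
T(\phi\psi)-T(\phi)T(\psi)&=\cH(\phi)\cH(\check\psi),\label{w1}\\
T_n(\phi\psi)-T_n(\phi)T_n(\psi)&=P_n\cH(\phi)\cH(\check\psi)P_n+J_n\cH(\check\phi)\cH(\psi)J_n .\label{w2}
\end{align}
By \eqref{w1}, the operators $X=T(\phi)+K$ with $\phi\in\cF$ and $K$ of trace class form a Banach algebra $\cA$ under the norm $\|X\|_\cA=\|\phi\|_\cF+\|K\|_1$. The \emph{symbol} $\phi$ of $X$ is unique, depends multiplicatively on $X$, and satisfies $\|\phi\|_\infty\le\|X\|$. We write $\tr_0X=\tr K$.

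\begin{assumption}\label{ass}
The functions $f$ and $g$ do not depend on $n$, and the following hold.
\begin{enumerate}
\item[(1)] The errors are centered and weakly stationary with spectral density $f$. The innovations are centered, have variance $\sigma_\gamma^2$, and are uncorrelated with each other and with the errors.
\item[(2)] Either $g\equiv1$ and $f$ is continuous, or $f,g\in\cF$.
\end{enumerate}
\end{assumption}

Summability of $\rho$ is enough for continuity of $f$, and $\rho(k)=O(|k|^{-1-\delta})$ is enough for $f\in\cF$. The scaling of \cite{BDS},
\begin{equation}\label{scale}
\sigma_\gamma^2=\tau^2\,\frac{2d-1}{n^{2d-1}-1}\qquad(\text{equal to }\tau^2/\log n\text{ at }d=1/2),
\end{equation}
with fixed $\tau>0$, is imposed only where we say so.

The estimation error does not involve $\bm\mu_1$:
\begin{equation}\label{err}
\widehat{\bm\mu}-\bm\mu=G_n(W_n\bm\varepsilon-\nu S_n^*Q_m\bm\gamma).
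\end{equation}
Under Assumption \ref{ass}(1) it follows that
\begin{equation}\label{risk}
n\cR_n(g,\nu)=\tr\cC(G_n,W_n,R_n),\qquad \cC(G,W,R):=GWRWG+\theta(G-GWG).
\end{equation}

\section{Second-order properties of the mean squared error}\label{sec3}

\subsection{Main results}

The interior of the sample contributes
\[
\cI=\av{\frac{f+\theta\nu g^2s^d}{(1+\nu gs^d)^2}} .
\]
The two ends are described by operators on $\ell^2$. With $W=T(g)^{-1}$ and $R=T(f)$, set
\begin{gather*}
G_+=(W+\nu S^*Q_mS)^{-1},\qquad G_-=(W+\nu SS^*)^{-1},\\
\cK=\tr_0\cC(G_+,W,R)+\tr_0\cC(G_-,W,R).
\end{gather*}
We show below that these operators lie in $\cA$ when $f,g\in\cF$. When $g\equiv1$, we show that $\cK$ is Lipschitz in $f$ for the uniform norm, and this defines $\cK$ for every continuous $f$. Neither $\cI$ nor $\cK$ involves $n$ except through $(d,\nu,\theta)$.

For $0\le\beta<1/2$, let $v_\beta\in\ell^2$ be $(1-z)^{-\beta}$ divided by its norm, and put
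\[
\Lambda_g(\beta)=\frac{v_\beta^*WRWv_\beta}{(v_\beta^*Wv_\beta)^2},\qquad\text{so that}\quad
\Lambda_1(\beta)=\frac{\av{fs^{-\beta}}}{\av{s^{-\beta}}},\quad
\Lambda_{f/f(0)}(\beta)=\frac1{v_\beta^*R^{-1}v_\beta}.
\]
Finally, define
\begin{equation}\label{kappa}
\kappa_g(d)=\begin{cases}
\dfrac{m^2}{2d}f(0),&\beta\ge1/2,\\[8pt]
\dfrac{(m-1)^2}{2d}f(0)+\Lambda_g(\beta),&\beta<1/2 .
\end{cases}
\end{equation}

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold and fix $\nu_0>0$. Let $d\in[d_0,d_1]$, $\nu\ge\nu_0$ and $\sigma_\gamma^2\ge0$ depend on $n$ in any way such that $\nu^{1/(2d)}/n\to0$.
\begin{enumerate}
\item[(1)] As $n\to\infty$,
\[
\cR_n(g,\nu)=\cI+\frac{\cK}{n}+o\Big(\frac{1+\theta}n\Big).
\]
\item[(2)] If also $\nu\to\infty$, then
\[
\cR_n(g,\nu)=\cI+\frac{\kappa_g(d)}{n}+o\Big(\frac{1+\theta}n\Big).
\]
\end{enumerate}
\end{theorem}

The hypotheses include all three regimes of \cite[Theorem 3.1]{BDS}. At the model value $\nu=\rho(0)/\sigma_\gamma^2$ we have $\theta=\rho(0)$, so the remainder is $o(1/n)$. For example, $\kappa_g(1/2)=f(0)$, and $\kappa_g(d)=df(0)/2$ for integer $d$.

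The two cases in \eqref{kappa} come from the initial conditions. These affect the trend through the sequences $(1-z)^{-\beta-i}$, $0\le i<m$. If $\beta\ge1/2$, none of these sequences is square summable, and only the noise near frequency zero matters. If $\beta<1/2$, the first is square summable. The data then carry bounded information about its coefficient, and estimating it costs $\Lambda_g(\beta)$, which depends on the whole spectrum.

The next result holds at every sample size and every penalty.

\begin{theorem}\label{finite}
Let $g\equiv1$ and $\nu>0$.
\begin{enumerate}
\item[(1)] Let $\bm\varepsilon,\bm\gamma$ be centered and uncorrelated with each other, with arbitrary covariance matrices $\Sigma_\varepsilon,\Sigma_\gamma$. Put $f_n^\varepsilon(u)=n^{-1}\mathbb E|\sum_{t\le n}\varepsilon_te^{\mathrm itu}|^2$, and define $f_n^\gamma$ likewise. Then
\[
\left|\cR_n(1,\nu)-\av{\frac{f_n^\varepsilon+\nu^2s^df_n^\gamma}{(1+\nu s^d)^2}}\right|\le C\,\frac{\|\Sigma_\varepsilon\|+\nu\|\Sigma_\gamma\|}{n}.
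\]
\item[(2)] Under Assumption \ref{ass}(1) alone,
\[
|\cR_n(1,\nu)-\cI|\le C\,\frac{M_n(f)+\theta}{n},\qquad M_n(f):=\inf_{t\ge0}\big\{t+n\av{(f-t)_+}\big\}.
\]
\end{enumerate}
\end{theorem}

Part (1) applies to locally stationary errors and to correlated innovations, two extensions proposed in \cite{BDS}. In part (2), $M_n(f)\le\|f\|_\infty$, and $M_n(f)=o(n)$ for every integrable $f$. In particular, the limit found in \cite{BDS} for $d<1/2$ holds for every spectral density.

To make the expansions explicit we use the constants of \cite{BDS}, in which $B$ is the beta function:
\[
\sfc_1=\frac{f(0)}{2d\pi}B\Big(\frac1{2d},2-\frac1{2d}\Big),\qquad
\sfc_2=\frac{\tau^2(2d-1)}{2d\pi}B\Big(1-\frac1{2d},1+\frac1{2d}\Big).
\]

\begin{corollary}\label{cor}
Let Assumption \ref{ass}(1) and \eqref{scale} hold.
\begin{enumerate}
\item[(1)] If $d>1/2$ is fixed, $\theta\asymp1$ and $\sum_k|k\rho(k)|<\infty$, then
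\[
\cR_n(1,\nu)=\frac{\sfc_1}{h}+\sfc_2\Big(\frac hn\Big)^{2d-1}+
\begin{cases}
\Big(-\dfrac{\tau^2\Gamma(2-2d)}{\Gamma(1-d)^2}+o(1)\Big)n^{1-2d},&d<1,\\[8pt]
(\kappa_1(d)+o(1))\,n^{-1},&d\ge1 .
\end{cases}
\]
\item[(2)] If $d\to1/2$ at any speed, $\theta\asymp1$ and $f$ is bounded, then
\[
\cR_n(1,\nu)\sim\frac{\tau^2}{\pi}\,\frac{h^{2d-1}-1}{n^{2d-1}-1},
\]
where the last fraction means $\log h/\log n$ at $d=1/2$.
\item[(3)] Suppose that $|u|^{2\alpha}f(u)$ is bounded on $[-\pi,\pi]$ and tends to $c_f>0$ at zero, where $0\le\alpha<1/2$. If $d>1/2$ is fixed, $\nu\to\infty$ and $h/n\to0$, then, with $a=(1-2\alpha)/(2d)$,
\[
\cR_n(1,\nu)\sim\frac{c_f}{2d\pi}B(a,2-a)\,\nu^{-a}+\sfc_2\Big(\frac hn\Big)^{2d-1}.
\]
Balancing these terms gives the rate $n^{-(1-2\alpha)(2d-1)/(2d-2\alpha)}$.
\end{enumerate}
\end{corollary}

\begin{remark}
Part (2) shows that the transition at $1/2$ has two scales. If $(2d-1)\log n\to x\in\mathbb R$, then $\log h\sim\log\log n$, and so
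\[
\cR_n(1,\nu)\sim\frac{\tau^2}\pi\,\frac{x}{e^x-1}\,\frac{\log\log n}{\log n}.
\]
If $d>1/2$ and $(2d-1)^2\log n\to x\in(0,\infty)$, then $h^{2d-1}\to e^x$, $\sfc_2\to\tau^2/\pi$, and $\sfc_1/h$ is negligible. The ratio of the MSE to the fixed-$d$ formula $\sfc_1/h+\sfc_2(h/n)^{2d-1}$ then tends to $1-e^{-x}$.
\end{remark}

\subsection{Boundary-layer argument: proof of Theorem \ref{main}}

Let $\cA_k$ consist of the operators $T(\phi)+K$ with $\phi_j=0$ for $|j|>k$ and $K=P_kKP_k$. A bounded sequence in $\cA$, indexed by $n$, is \emph{local} if its distance to $\cA_{\lfloor\epsilon n\rfloor}$ tends to zero for every $\epsilon>0$. Constant sequences are local. A \emph{pair} is $X=(X_+,X_-)$ with $X_+=T(\phi)+K_+$ and $X_-=T(\check\phi)+K_-$ in $\cA$. It defines the $n\times n$ matrix
\[
\{X\}_n=T_n(\phi)+P_nK_+P_n+J_nK_-J_n .
\]
We write $B_n\simeq(X_+,X_-)$ if the sequences $X_\pm$ are local and $\|B_n-\{X\}_n\|_1\to0$. The dependence of $X_\pm$ on $n$ is suppressed. The following lemma is proved in Appendix \ref{appB}.

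\begin{lemma}\label{calc}
The relation $\simeq$ respects sums, products and adjoints. It respects inverses whenever $B_n^{-1}$ and $X_\pm^{-1}$ exist and have bounded operator norms. If $B_n\simeq(X_+,X_-)$, then
\[
\tr B_n=n\av\phi+\tr_0X_++\tr_0X_-+o(1).
\]
\end{lemma}

Write $H_n,H_+,H_-$ for $G_n,G_+,G_-$ in the case $g\equiv1$. The next proposition contains all that we need about them. It is proved in Appendix \ref{appA}.

\begin{proposition}\label{prop}
The operators $H_\pm$ have symbol $c$ and satisfy $\|H_\pm\|_\cA\le C$ for all $\nu>0$.
\begin{enumerate}
\item[(1)] If $\nu\ge\nu_0$ and $h/n\to0$, then $H_n\simeq(H_+,H_-)$.
\end{enumerate}
In the next two parts, $\nu\to\infty$, $m$ is fixed, $\beta\to\beta_*\in[0,1]$ and $d\to d_*$.
\begin{enumerate}
\item[(2)] For $k=1,2$,
\[
\tr_0(H_+^k+H_-^k)\to\kappa_*:=\frac{m^2-(1-2\beta_*)_+}{2d_*}.
\]
\item[(3)] Let $D_+=v_{\beta_*}v_{\beta_*}^*$ if $\beta_*<1/2$, and $D_+=0$ otherwise. Let $D_-=0$ and $N_\pm=H_\pm-D_\pm$. For every fixed $X\in\cA$ with symbol $\phi$, both $N_\pm X-\phi(0)N_\pm$ and $XN_\pm-\phi(0)N_\pm$ tend to zero in $\cA$.
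\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose first that $f,g\in\cF$. Both are even, so $R_n\simeq(R,R)$ and, by Lemma \ref{calc}, $W_n\simeq(W,W)$. With $V=W-I$ we have
\begin{equation}\label{GH}
G_\pm=(I+H_\pm V)^{-1}H_\pm,\qquad (I+H_\pm V)^{-1}=I-G_\pm V,\qquad\|G_\pm\|\le\|g\|_\infty .
\end{equation}
The same relations hold for the finite matrices. Proposition \ref{prop}(1) and Lemma \ref{calc} therefore give $G_n\simeq(G_+,G_-)$, with symbol $g/(1+\nu gs^d)$. Applying the lemma to each of the two terms in \eqref{risk} proves (1).

For (2), it suffices to treat subsequences along which $m$ is fixed and $\beta\to\beta_*$. Fix a sign and omit it. If $D=vv^*\ne0$, put $w=v^*Wv>0$; otherwise put $w=1$. The symbols of $V$ and $D$ vanish at zero. By Proposition \ref{prop}(3), the products $NV$, $VN$, $ND$ and $DN$ tend to zero in $\cA$. Thus $I+HV\to I+DV$. Since $DVD=(w-1)D$, this limit has inverse $I-DV/w$. Hence \eqref{GH} gives, in $\cA$,
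\[
G=(I-DV/w)(N+D)+o(1)=N+D/w+o(1).
\]
Another application of Proposition \ref{prop}(3) yields
\[
G-GWG=N-N^2+o(1),\qquad GWRWG=f(0)N^2+\Lambda_g(\beta_*)D+o(1),
\]
where the term containing $\Lambda_g$ is absent if $D=0$. Also $N^k=H^k-D+o(1)$ for $k=1,2$. By Proposition \ref{prop}(2),
\[
\cK=f(0)(\kappa_*-\tr D_+)+\Lambda_g(\beta_*)\tr D_++o(1+\theta).
\]
For $\beta_*\le1/2$ we have $\kappa_*=1+(m-1)^2/(2d_*)$. The main term is therefore the expression \eqref{kappa} evaluated at $(m,\beta_*)$.

It remains to check that this expression is continuous in $\beta$ for fixed $m$. Only $\beta\uparrow1/2$ needs an argument. There the norm of $(1-z)^{-\beta}$ diverges, so $\|(1-z)v_\beta\|\to0$. By Lemma \ref{dense} below, $\|Xv_\beta-\phi(0)v_\beta\|\to0$ for every $X\in\cA$ with symbol $\phi$. Hence $\Lambda_g(\beta)\to f(0)$, and the two cases of \eqref{kappa} agree at $\beta=1/2$. This proves (2).

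Finally, let $g\equiv1$, and put
\[
\cL_n(f)=\tr(H_n^2T_n(f))-n\av{c^2f}.
\]
This is the part of $n(\cR_n-\cI)$ that depends on $f$. We prove in \eqref{Lbound} that $|\cL_n(f)|\le C\|f\|_\infty$. Letting $n\to\infty$ with $(d,\nu)$ fixed shows that the corresponding part of $\cK$ obeys the same bound for even $f\in\cF$. So does $\kappa_1(d)$. Both conclusions thus pass from the Fej\'er means of a continuous $f$ to $f$ itself.
\end{proof}

\section{Optimal choice of the weights}\label{sec4}

Let $\bm\varepsilon$ and $\bm\gamma$ be independent and Gaussian, and define
\[
\cM_n=\inf_{\widetilde{\bm\mu}}\ \sup_{\bm\mu_1}\ n^{-1}\mathbb E\|\widetilde{\bm\mu}(\bm Y)-\bm\mu\|^2 .
\]
The infimum is over all estimators, which may use $d$, $f$ and $\sigma_\gamma^2$. Put $\nu_*=f(0)/\sigma_\gamma^2$. For $d>1/2$ this is asymptotic to the balancing penalty $\sfc_1n^{2d-1}/((2d-1)\sfc_2)$ of \cite{BDS}.

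\begin{theorem}\label{minimax}
Fix $d>0$. Assume \eqref{scale}, Assumption \ref{ass}(1), $\min f>0$ and $\sum_k|k\rho(k)|<\infty$.
\begin{enumerate}
\item[(1)] With $\cK$ evaluated at $g=f/f(0)$ and $\nu=\nu_*$,
\[
\cM_n=\cR_n(f/f(0),\nu_*)=\av{\frac{\sigma_\gamma^2f}{\sigma_\gamma^2+fs^d}}+\frac{\cK+o(1)}n .
\]
If $d\ge1/2$, then $\cK\to\kappa_{f/f(0)}(d)$. If $d<1/2$, the MSE of every estimator stays bounded away from zero, even when $\bm\mu_1$ is known.
\item[(2)] If $f$ is not constant and $1/2\le d\le3/4$, then
\[
\cR_n(1,\nu_*)-\cM_n\sim\nu_*^{-2}\av{\frac{(f-f(0))^2}{fs^{2d}}} .
\]
\item[(3)] If $f$ is not constant and $d>3/4$, then
\[
n\big(\cR_n(1,\nu_*)-\cM_n\big)\to
\begin{cases}0,&\beta\ge1/2,\\ v_\beta^*Rv_\beta-(v_\beta^*R^{-1}v_\beta)^{-1}>0,&\beta<1/2.\end{cases}
\]
\end{enumerate}
Consequently, for nonconstant $f$, we have $\cR_n(1,\nu_*)=\cM_n+o(1/n)$ if and only if $d>3/4$ and $\beta\ge1/2$.
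\end{theorem}

\begin{proof}
By \eqref{risk}, for every $\bm\mu_1$,
\[
n\cR_n(f/f(0),\nu_*)=\tr(R_n^{-1}+\sigma_\gamma^{-2}S_n^*Q_mS_n)^{-1}.
\]
The matching lower bound uses a diffuse prior, as in \cite{Wa}. Give the first $m$ coordinates of $S_n\bm\mu_1$ independent $N(0,t)$ laws. The Bayes risk for the total squared error is
\[
\tr\big(R_n^{-1}+S_n^*\{\sigma_\gamma^{-2}Q_m+(\sigma_\gamma^2+t)^{-1}P_m\}S_n\big)^{-1},
\]
which tends to the preceding trace as $t\to\infty$. The expansion in (1) now follows from Theorem \ref{main}. If $d<1/2$, then $\sigma_\gamma^2\to\tau^2(1-2d)$, so $\cM_n$ has a positive limit. Known initial conditions correspond to $t=0$. This changes the trace by at most $m\|f\|_\infty$, because the two inverse matrices lie between $0$ and $R_n$ and differ by rank at most $m$.

Put $x=\nu_*s^d$. The difference between the two values of $\cI$ is
\[
\Delta=\av{\frac{f+f(0)x}{(1+x)^2}-\frac{f(0)f}{f(0)+fx}}=\av{\frac{(f-f(0))^2\,x}{(1+x)^2(f(0)+fx)}} .
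\]
For $d<1/2$ and nonconstant $f$ it has a positive limit. For $d\ge1/2$, Theorem \ref{main} gives
\[
\cR_n(1,\nu_*)-\cM_n=\Delta+n^{-1}\big(\kappa_1(d)-\kappa_{f/f(0)}(d)+o(1)\big).
\]
Since $\int_0^\pi(1-\cos ku)u^{-2}\dd u\le C|k|$, we have
\begin{equation}\label{dini}
\int_0^\pi|f(u)-f(0)|\,u^{-2}\dd u<\infty .
\end{equation}
As $f$ is Lipschitz, $(f-f(0))^2s^{-3/2}$ is integrable.

For $1/2\le d\le3/4$, dominated convergence shows that $\nu_*^2\Delta$ tends to the mean in (2). The two values of $\kappa$ agree and $1/n=O(\nu_*^{-2})$, so (2) follows. For $d>3/4$, the function $h^3(1+x)^{-2}$ is at most $s^{-3/2}$ and tends to zero for $u\ne0$. Hence $\Delta=o(h^{-3})$. This is $o(1/n)$ because $h^3\asymp n^{3-3/(2d)}$, which gives the limit in (3).

By the Cauchy--Schwarz inequality, the limit for $\beta<1/2$ is positive unless $Rv_\beta=tv_\beta$ for some real $t$. In that event $(f-t)v_\beta$ has only strictly negative frequencies. The same is then true of the real integrable function $(f-t)|v_\beta|^2$, which must therefore vanish. This forces $f\equiv t$.
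\end{proof}

\section{An explicit example}\label{sec5}

Let $g\equiv1$, $f\equiv\sigma_\varepsilon^2$ and $d\le1$. Let $p$ be the minimum-phase factor with $|p|^2=c$, and let $q=\sqrt\nu(1-z)^dp$. Formulas \eqref{ode}--\eqref{wood} below give, for every $\nu>0$,
\[
\cK=\sigma_\varepsilon^2t_1+(\sigma_\varepsilon^2-\theta)\frac{\mathrm dt_1}{\mathrm d\log\nu},\qquad
t_1=\sum_{k\ge1}k(q_k^2-p_k^2)+\frac{q_0^2}{1-q_0^2}\av c .
\]
For $d=1$, write $\nu=\lambda/(1-\lambda)^2$ with $0<\lambda<1$. Then $p=(1-\lambda)/(1-\lambda z)$ and $q=\sqrt\lambda(1-z)/(1-\lambda z)$, so
\[
t_1=\frac{\lambda-\lambda^2}{(1+\lambda)^2}+\frac\lambda{1+\lambda}=\frac{2\nu}{1+4\nu}.
\]
This can be checked independently. The penalty matrix has eigenvalues $s(\pi j/n)$, $0\le j<n$, so the trapezoidal rule gives
\[
\tr H_n-n\av c\to\frac{c(0)-c(\pi)}2=\frac{2\nu}{1+4\nu}.
\]
As $\nu\to\infty$ we recover $\kappa_1(1)=\sigma_\varepsilon^2/2$.

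\appendix

\section{Proof of Proposition \ref{prop}}\label{appA}

\subsection{Preliminary results}

Put $\zeta=h(1-z)$, $A=T(\zeta^d)=\sqrt\nu S$ and $A_n=T_n(\zeta^d)$. We change variables so that $\nu=\infty$ becomes an ordinary parameter value. Define $\lambda\in(0,1)$ by $h=\sqrt\lambda/(1-\lambda)$, and set
\[
b=\frac{z+\lambda}{1+\lambda z},\qquad Ux=\frac{\sqrt{1-\lambda^2}}{1+\lambda z}\,x\circ b .
\]
The operator $U$ is unitary on $L^2$ of the circle and maps the analytic subspace $\ell^2$ onto itself. Hence $UT(\phi)U^*=T(\phi\circ b)$, and conjugation by $U$ is an isometry of $\cA$. On the circle,
\begin{equation}\label{mob}
\zeta\circ b=\frac{\sqrt\lambda(1-z)}{1+\lambda z},\qquad 1+|\zeta\circ b|^2=\frac{(1+\lambda)^2}{|1+\lambda z|^2},\qquad|1+\lambda z|\ge\frac{|1+z|}2 .
\end{equation}
Let $l=\log(|1+\lambda z|^{2d}+\lambda^d|1-z|^{2d})$ and $\omega=\exp(-l_0/2-\sum_{k\ge1}l_kz^k)$. Define $p,q$ by
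\begin{equation}\label{pq}
p\circ b=(1+\lambda z)^d\omega,\qquad q\circ b=\lambda^{d/2}(1-z)^d\omega .
\end{equation}
These functions are analytic in the disc with real coefficients, and
\[
q=\zeta^dp,\qquad |p|^2+|q|^2=1,\qquad|p|^2=c\asymp(1+|\zeta|)^{-2d}\quad\text{on the circle}.
\]
For each fixed $\nu$, the function $1/p$ is bounded and analytic.

\begin{lemma}\label{compact}
For some $r>1$, the right sides of \eqref{pq} depend continuously on $(\lambda,d)\in[0,1]\times[d_0,d_1]$ in the Sobolev space $\mathcal W^{1,r}$ of the circle, and hence in $\cF$. Moreover:
\begin{enumerate}
\item[(a)] $\|p\|_\cF+\|q\|_\cF\le C$;
\item[(b)] $[q]-[p]\to0$ as $\nu\to\infty$, uniformly in $d$;
\item[(c)] $T(p)$ and $T(q)$ are local if $h/n\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $r\in(1,2)$ with $r(1-d_0)<1$. The space $\mathcal W^{1,r}$ is a Banach algebra. It embeds in $\cF$ by the Hausdorff--Young and H\"older inequalities. By \eqref{mob}, the derivative of $(1+\lambda z)^d$ is bounded by $C|1+z|^{\min(d_0,1)-1}\in L^r$. Dominated convergence gives continuity of $(1+\lambda z)^d$ in $\mathcal W^{1,r}$, and likewise of $\lambda^{d/2}(1-z)^d$. The function $e^l$ is bounded below uniformly, so $l$ is also continuous in the parameters. The analytic projection is bounded on $\mathcal W^{1,r}$ by the M.~Riesz theorem, so the same holds for $\omega$. This proves the first assertion, and (a) follows from M\"obius invariance.

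At $\lambda=1$, both $l$ and $\omega$ are invariant under $z\mapsto-z$. This map then exchanges the two functions in \eqref{pq}, so their seminorms agree. Uniform continuity gives (b).

By compactness, the functions \eqref{pq} are approximated in $\cF$ by their Fej\'er means, uniformly in $(\lambda,d)$. Thus $T(p)$ and $T(q)$ are uniformly approximated in $\cA$ by polynomials in $T(b^{-1})$ of fixed degree with bounded coefficients, where
\[
b^{-1}=-\lambda+(1-\lambda^2)\sum_{j\ge1}\lambda^{j-1}z^j
\]
is the inverse map. The terms with $j>k$ have total $\cF$-norm at most $\lambda^k\{2+(1+k(1-\lambda^2))^{1/2}\}$. This tends to zero for $k=\lfloor\epsilon n\rfloor$, since $(1-\lambda)^{-1}\le1+h=o(n)$. So $T(b^{-1})$ is local, and (c) follows.
\end{proof}

Let $H^\circ=(I+A^*A)^{-1}$. Since $I+A^*A=T(1/\bar p)T(1/p)$, we have
\begin{equation}\label{half}
H^\circ=T(p)T(\bar p),\qquad H_-=I-AH^\circ A^*=I-T(q)T(\bar q).
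\end{equation}
The operator $H_+-H^\circ$ has rank at most $m$ and norm at most one. With Lemma \ref{compact}(a), this proves the first sentence of Proposition \ref{prop}. Let $P^-$ be the projection on strictly negative frequencies. Then \eqref{half} also gives
\begin{equation}\label{form}
y^*H_-y=\|py\|^2+\|P^-(\bar qy)\|^2,\qquad y\in\ell^2 .
\end{equation}

We shall split the polynomials $\zeta^j$, $0\le j<m$, by an analytic cutoff. Define
\[
\chi=(1+\zeta)^{-2m-2}\sum_{i=m+1}^{2m+2}\binom{2m+2}i\zeta^i,\qquad x_j=\zeta^{j-d}\chi,\qquad y_j=\zeta^j(1-\chi).
\]
Then $\zeta^j=\zeta^dx_j+y_j$. The rational function $\chi$ has no pole in $\operatorname{Re}\zeta\ge0$. It is $O(\zeta^{m+1})$ at zero and $1+O(\zeta^{-m-2})$ at infinity. Hence, in that half-plane,
\begin{equation}\label{cut}
|x_j|\le C(1+|\zeta|)^{j-d},\quad|y_j|\le C(1+|\zeta|)^{j-d-2},\quad|\partial_\zeta x_j|+|\partial_\zeta y_j|\le\frac C{1+|\zeta|}.
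\end{equation}

\begin{lemma}\label{integral}
Let $m$ be fixed, $h\to\infty$ and $\beta=d-m+1\to\beta_*\in[0,1/2]$. Put $L(h)=h\av{|\zeta|^{2m-2}c}$. Then $L(h)\to\infty$. For each fixed $a>0$, with the same $d$ in numerator and denominator, $L(ah)/L(h)\to a^{1-2\beta_*}$. If $\beta_*=1/2$, then $L(h)\sim\pi^{-1}\int_1^hx^{-2\beta}\dd x$.
\end{lemma}

\begin{proof}
If $\beta_*<1/2$, dominated convergence gives $h^{2\beta-1}L(h)=\av{s^{-\beta}(1-c)}\to\av{s^{-\beta_*}}$, which suffices.

Let $\beta_*=1/2$ and put $\varrho(y)=(1-y^2/4)^{-1/2}1_{\{y<2\}}$. The substitution $x=|\zeta|$ gives
\[
L(h)=\frac1\pi\int_0^{2h}\frac{x^{2m-2}\varrho(x/h)}{1+x^{2d}}\dd x .
\]
Let $Z=\int_1^hx^{-2\beta}\dd x$. By Fatou's lemma, $Z\to\infty$ and $h^{2\beta-1}Z=\int_{1/h}^1x^{-2\beta}\dd x\to\infty$. For fixed $K$, the ranges $x\le K$ and $x\ge h/K$ contribute $O(1+h^{1-2\beta})=o(Z)$ to both $L$ and $Z$. Between them, the ratio of the integrand to $x^{-2\beta}$ is uniformly close to one when $K$ is large. Thus $L\sim Z/\pi$. Replacing $h$ by $ah$ changes $Z$ by $O(h^{1-2\beta})=o(Z)$.
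\end{proof}

\begin{lemma}\label{dense}
For $\sigma=\pm1$, each of $\cA\,T(1-\sigma z)$ and $T(1-\sigma z)\cA$ is dense in the set of elements of $\cA$ whose symbol vanishes at $z=\sigma$.
\end{lemma}

\begin{proof}
The operator $T(1-\sigma z)$ and its adjoint have dense range. Both closures therefore contain all operators of rank one, and hence the trace class. A symbol vanishing at $z=\sigma$ is a limit in $\cF$ of trigonometric polynomials divisible by $1-\sigma z$. Now use \eqref{w1}.
\end{proof}

\subsection{Separation of the two ends: proof of part (1)}\label{ends}

We work with orthogonal projections onto graphs, and read $\simeq$ blockwise.

\emph{Step 1: all differences are penalized.} Define
\[
\Theta_n=\binom{T_n(p)}{T_n(q)},\qquad\Theta_+=\binom{T(p)}{T(q)},\qquad\Theta_-=\binom{T(\bar p)}{T(\bar q)} .
\]
Their ranges are the graphs of $A_n$, $A$ and $A^*$. We have $1=(y_0/p)p+(x_0/p)q$. By \eqref{cut}, the analytic functions $y_0/p$ and $x_0/p$ are bounded by $C$. Toeplitz matrices and operators with analytic symbols multiply exactly, as do those with conjugate-analytic symbols. Each $\Theta$ therefore has a left inverse of norm at most $C$, for all $n$ and all $\nu>0$.

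Let $\Pi_n^\circ,\Pi_+^\circ,\Pi_-$ be the projections $\Theta(\Theta^*\Theta)^{-1}\Theta^*$ onto the three graphs. Lemmas \ref{compact}(c) and \ref{calc} give
\[
\Pi_n^\circ\simeq(\Pi_+^\circ,\Pi_-).
\]
The upper left block of $\Pi_-$ is $H_-$. The lower right block of $I-\Pi_+^\circ$ is also $H_-$.

\emph{Step 2: the initial conditions are free.} In this step constants may depend on $\nu_0$. Enlarge the graphs of $A_n$ and $A$ by the vectors $(0,\zeta^j)$, $0\le j<m$. Let $\Pi_n$ and $\Pi_+$ be the projections onto the enlarged spaces. The first space is the orthogonal sum of the graph of $Q_mA_n$ and $\{0\}\oplus\operatorname{ran}P_m$. Hence
\begin{equation}\label{col}
\text{the first block column of $\Pi_n$ is }\binom{H_n}{Q_mA_nH_n}.
\end{equation}
Similarly, the upper left block of $\Pi_+$ is $H_+$. It suffices to prove that $\Pi_n-\Pi_n^\circ\simeq(\Pi_+-\Pi_+^\circ,0)$.

Put $a_j=\|p\zeta^j\|$. We claim that
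\begin{equation}\label{riesz}
a_j^2\ge\frac1{Ch},\qquad\Big\|p\sum_{j<m}\alpha_j\zeta^j\Big\|^2\ge\frac1C\sum_{j<m}|\alpha_j|^2a_j^2 .
\end{equation}
Let $h_0\in(0,1]$ be a lower bound for $h$. On the arc $u=t/h$, $0\le t\le h_0$, we have $|p|^2\ge1/2$. Therefore
\[
h\Big\|p\sum_j\alpha_j\zeta^j\Big\|^2\ge\frac1{4\pi}\int_0^{h_0}\Big|\sum_j\alpha_jh^j(1-e^{\mathrm it/h})^j\Big|^2\dd t\ge\frac1C\sum_j|\alpha_j|^2 .
\]
The last inequality holds because the integral is a positive definite form that is continuous in $1/h\in[0,1/h_0]$. This proves the first claim in \eqref{riesz}. For $j\le m-2$ we have $d-j>1$, so $a_j^2\le C/h$, and the display controls $|\alpha_j|a_j$. The triangle inequality then controls $|\alpha_{m-1}|a_{m-1}$, which proves \eqref{riesz}.

Set $\xi_j=a_j^{-1}(-x_j,y_j)$. It differs from $a_j^{-1}(0,\zeta^j)$ by an element of the graph of $A$. Since $A$ is lower triangular, the same holds for $P_n\xi_j$ and the graph of $A_n$. From \eqref{cut}, \eqref{riesz} and $\|Q_kx\|\le\|\partial_zx\|/k$ we obtain
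\[
\|\xi_j\|\le C,\qquad\|Q_k\xi_j\|\le Ch/k .
\]
Thus $F=\sum_j\xi_j\xi_j^*$ is local. Put
\[
B=(I-\Pi_+^\circ)F(I-\Pi_+^\circ),\qquad B_n=(I-\Pi_n^\circ)P_nFP_n(I-\Pi_n^\circ).
\]
The projections onto their ranges are $\Pi_+-\Pi_+^\circ$ and $\Pi_n-\Pi_n^\circ$. Lemma \ref{calc} gives $B_n\simeq(B,0)$. Since $B$ has symbol zero, both $B_n-B$ and $P_kBP_k-B$, with $k=\lfloor\epsilon n\rfloor$, tend to zero in trace norm.

By \eqref{form} and \eqref{riesz}, the Gram matrix of the vectors $(I-\Pi_+^\circ)\xi_j$ is at least $I/C$. So $B$ has exactly $m$ nonzero eigenvalues, all at least $1/C$. Suppose that $B'$ has rank at most $m$, and let $P,P'$ project onto the ranges of $B,B'$. Then
\[
\|(I-P')P\|\le C\|(I-P')B\|\le C\|B-B'\| .
\]
When the right side is less than one, the ranks agree and $\|P-P'\|=\|(I-P')P\|$. Hence $\|P-P'\|_1\le2mC\|B-B'\|$. Taking $B'=P_kBP_k$ shows that $\Pi_+-\Pi_+^\circ$ is local. Taking $B'=B_n$ then completes the proof. \qed

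\subsection{The boundary constant: proof of part (2)}

For given $d$, let $t_k(x)=\tr_0(H_+^k+H_-^k)$ at $\nu=e^x$. In operator norm, $\partial_xH_\pm=H_\pm^2-H_\pm$, and likewise $\partial_xc=c^2-c$. The operators $K_k=H_\pm^k-T(c^k)$ therefore satisfy $\partial_xK_k=k(K_{k+1}-K_k)$. For each $k$ their trace norms are uniformly bounded. Integrate this identity, take $\tr(P_N\,\cdot)$ and let $N\to\infty$. Dominated convergence gives
\begin{equation}\label{ode}
t_k'=k(t_{k+1}-t_k).
\end{equation}
Every derivative of $t_1$ is thus bounded uniformly in $(x,d)$. We shall prove that, for $x=\log\nu$ and every fixed $y$,
\begin{equation}\label{goal}
\int_x^{x+y}t_1\to\kappa_*y .
\end{equation}
The Arzel\`a--Ascoli theorem then gives $t_1(x+\cdot)\to\kappa_*$ in $C^1$ on compact sets. Hence $t_2(x)=t_1(x)+t_1'(x)\to\kappa_*$ as well.

By \eqref{half} and \eqref{w1},
\begin{equation}\label{t1}
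t_1=[q]^2-[p]^2+\tr(H_+-H^\circ).
\end{equation}
The first two terms cancel in the limit, by Lemma \ref{compact}. Let $E:\mathbb C^m\to\ell^2$ be the inclusion of the first $m$ coordinates, and put $\Omega=E^*H_-E$. Woodbury's formula and the identity $A(H^\circ)^2A^*=H_--H_-^2$ give
\begin{equation}\label{wood}
H_+-H^\circ=H^\circ A^*E\,\Omega^{-1}E^*AH^\circ,\qquad\tr(H_+-H^\circ)=-\partial_x\log\det\Omega .
\end{equation}
Let $\widetilde\Omega$ be the matrix of the form $h\,y^*H_-y$ in the basis $1,\zeta,\dots,\zeta^{m-1}$. The change of basis is triangular with diagonal entries $(-h)^j$, so
\begin{equation}\label{det}
\det\widetilde\Omega=h^{m^2}\det\Omega .
\end{equation}

Put $\psi_j=\bar qy_j-\bar px_j$. Since $\bar q\zeta^d=1/p-\bar p$, the function $\bar q\zeta^j-\psi_j=x_j/p$ is analytic. By \eqref{form}, and because $U$ commutes with $P^-$, the matrix $\widetilde\Omega$ is the Gram matrix of
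\[
V_j=\sqrt h\,\big(U(p\zeta^j),\,P^-U\psi_j\big),\qquad0\le j<m .
\]
With $\delta=\min(d_0,2)$, \eqref{cut} gives
\begin{equation}\label{psi}
|p\zeta^j|\le C(1+|\zeta|)^{j-d},\qquad|\psi_j|\le C(1+|\zeta|)^{j-d-\delta}.
\end{equation}
Note that $h(1-\lambda^2)\to2$. By \eqref{mob} and Lemma \ref{compact}, the functions $\sqrt h\,U(p\zeta^j)$ and $\sqrt h\,U\psi_j$ converge pointwise for $z\ne-1$, to limits that depend only on $(j,m,d_*)$. By \eqref{psi}, both are bounded by $C|1+\lambda z|^{d-j-1}$. If $d_*-j>1/2$, dominated convergence shows that $V_j$ converges in $L^2\oplus L^2$. These limits are linearly independent, because their first components are one nonzero function multiplied by the powers of $(1-z)/(1+z)$.

This applies to every $j\le m-2$. If $\beta_*>1/2$, it also applies to $j=m-1$, and then $\det\widetilde\Omega$ has a positive limit depending only on $(m,d_*)$.

Suppose that $\beta_*\le1/2$. The first component of $V_{m-1}$ has squared norm $L(h)\to\infty$, by Lemma \ref{integral}. Splitting the circle at $|\zeta|=K\ge1$ and using \eqref{psi} gives
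\[
h\|\psi_{m-1}\|^2\le CK+CK^{-2\delta}L(h).
\]
So the second component has squared norm $o(L(h))$. The vector $V_{m-1}/\sqrt{L(h)}$ has norm tending to one. It tends weakly to zero, since its first component is bounded in $L^2$ and tends to zero almost everywhere. It is therefore asymptotically orthogonal to $V_0,\dots,V_{m-2}$. Hence $\det\widetilde\Omega/L(h)$ has a positive limit depending only on $(m,d_*)$.

Replacing $x$ by $x+y$ multiplies $h$ by $e^{y/(2d)}$, which tends to $e^{y/(2d_*)}$. The estimates in the proof of Lemma \ref{integral} are uniform for $a$ in compact subsets of $(0,\infty)$. In both cases, then, $\log\det\widetilde\Omega$ increases by $y(1-2\beta_*)_+/(2d_*)+o(1)$. Together with \eqref{t1}--\eqref{det}, this proves \eqref{goal}. \qed

\subsection{Concentration at frequency zero: proof of part (3)}

The operators $N_\pm$ are self-adjoint and bounded in $\cA$. By Lemma \ref{dense}, it suffices to prove that $N_\pm T(1-z)\to0$ in $\cA$.

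First let $H$ be $H^\circ$ or $H_-$. By \eqref{half} and Lemma \ref{compact}, $UHU^*$ converges in $\cA$ to an element whose symbol vanishes at $z=-1$. By Lemma \ref{dense}, that element is arbitrarily close to one of the form $X_1T(1+z)$. Now $UT(1-z)U^*=T(1-b)$ is bounded in $\cA$, because $\|b\|_\cF=2$. Moreover,
\[
T(1+z)T(1-b)=\frac{1-\lambda}{1+\lambda}\,T\big((1-z)(1+b)\big)\to0\quad\text{in }\cA .
\]
Hence $HT(1-z)\to0$ in $\cA$. This settles $N_-$.

The operator $N_+-H^\circ$ has rank at most $m+1$. It therefore remains only to show that $N_+T(1-z)\to0$ in operator norm. Take any unit vectors $e_n$ and put $\eta_n=N_+e_n$. Let $S_*=T((1-z)^{d_*})$. We have $\|S-S_*\|\to0$, $\|Q_mSH_+\|\le\nu^{-1/2}$ and $Q_mS_*D_+=0$. Thus
\[
\|Q_mS_*\eta_n\|\to0 .
\]
Any weak limit point of $\eta_n$ is consequently a square summable combination of the sequences $(1-z)^{-\beta_*-i}$, $0\le i<m$. If $\beta_*\ge1/2$, it is zero. If $\beta_*<1/2$, it is a multiple of $v_{\beta_*}$. In that case $H_+v_\beta=v_\beta$ for large $n$, so
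\[
N_+v_{\beta_*}=(H_+-I)(v_{\beta_*}-v_\beta)\to0,
\]
and the limit point is again zero.

So $\eta_n\to0$ weakly, and $P_mS_*\eta_n\to0$. It follows that $\|(1-z)^{d_*}\eta_n\|\to0$. Since $|1-z|\le\epsilon+C_\epsilon|1-z|^{d_*}$ for every $\epsilon>0$, we get
\[
\|T(1-z)^*\eta_n\|\le\|(1-z)\eta_n\|\to0 .
\]
As the $e_n$ were arbitrary, $\|N_+T(1-z)\|\to0$. \qed

\section{Proofs of the remaining results}\label{appB}

\subsection{Proof of Lemma \ref{calc}}

By \eqref{w1}, $\cA_k\cA_k\subset\cA_{2k}$. Local sequences are therefore closed under sums, products, adjoints and limits that are uniform in $n$.

For pairs $X,Y$, multiplied componentwise, \eqref{w2} gives
\[
\big\|\{X\}_n\{Y\}_n-\{XY\}_n\big\|_1\le C\max_\pm\|X_\pm\|_\cA\,\max_\pm\|Y_\pm\|_\cA .
\]
The left side is zero if all four operators lie in $\cA_k$ with $k\le n/4$. Indeed, the two corners then have disjoint supports, $J_nT_n(\phi)J_n=T_n(\check\phi)$, and \eqref{w2} supplies exactly the two Hankel terms that arise from \eqref{w1}. By bilinearity and approximation, the left side tends to zero for local pairs. This proves the product rule. Sums and adjoints are immediate. The trace formula holds because locality gives $\|K_\pm-P_nK_\pm P_n\|_1\to0$.

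Let $X$ be local with $\|X^{-1}\|$ bounded. For a small fixed $\alpha>0$, the local sequence $Y=I-\alpha X^*X$ satisfies $\|Y\|\le\eta$ for some fixed $\eta\in(0,1)$. Write $Y^j=T(\psi^j)+K_j$. Then $\|\psi\|_\infty\le\eta$ and $[\psi^j]\le j\eta^{j-1}[\psi]$, and
\[
K_{j+1}=YK_j+K_1T(\psi^j)-\cH(\psi)\cH(\check\psi^j).
\]
Induction gives $\|Y^j\|_\cA=O(j^2\eta^j)$, uniformly in $n$. So $X^{-1}=\alpha\sum_{j\ge0}Y^jX^*$ lies in $\cA$ and is local.

Finally, under the hypotheses of the inverse rule, put $Z_n=\{(X_+^{-1},X_-^{-1})\}_n$. The product rule gives $\|B_nZ_n-I\|_1\to0$. Multiplying by $B_n^{-1}$ gives $\|Z_n-B_n^{-1}\|_1\to0$. \qed

\subsection{Proof of Theorem \ref{finite}}

Write $B\approx\phi$ if $\|B-T_n(\phi)\|_1+\|\phi\|_\cF\le C$. By \eqref{w2}, this relation respects products. Lemma \ref{compact}(a) gives $\Theta_n^*\Theta_n\approx1$. By Step 1 of Section \ref{ends}, the inverse has norm at most $C$, so $(\Theta_n^*\Theta_n)^{-1}\approx1$. The matrix $\Pi_n-\Pi_n^\circ$ is a projection of rank $m$. With $Z=Q_mA_nH_n$, \eqref{col} therefore gives $H_n\approx c$ and $Z\approx q\bar p$. Hence
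\[
H_n^2\approx c^2,\qquad ZZ^*\approx c(1-c).
\]
By \eqref{err}, $n\cR_n(1,\nu)=\tr(H_n^2\Sigma_\varepsilon)+\nu\tr(ZZ^*\Sigma_\gamma)$. Since $\tr(T_n(\phi)\Sigma_\varepsilon)=n\av{\phi f_n^\varepsilon}$, and likewise for $\gamma$, part (1) follows.

For part (2) it remains to bound $\cL_n(f)$. Put $\phi=c^2$. For bounded $f$,
\[
n\av{\phi f}-\tr(T_n(\phi)T_n(f))=\Big\langle f\sum_k\min(|k|,n)\phi_kz^k\Big\rangle .
\]
The series $\sum_k|k|\phi_kz^k$ is the derivative of the harmonic conjugate of $\phi$. Harmonic conjugation commutes with composition by $b$ up to an additive constant, and composition by $b$ preserves total variation. By the M.~Riesz theorem and Lemma \ref{compact}, the series has $L^1$ norm at most $C\|\phi\circ b\|_{\mathcal W^{1,r}}\le C$.

The multiplier $\min(1,n/|k|)$ has norm at most $3$ on $L^1$. To see this, note that the even functions $\min(1,1/|x|)+(1-|x|)_+$ and $(1-|x|)_+$ are convex and decrease to zero on $[0,\infty)$. By P\'olya's criterion they are Fourier transforms of positive measures of masses $2$ and $1$. Together with $H_n^2\approx c^2$, this proves
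\begin{equation}\label{Lbound}
|\cL_n(f)|\le C\|f\|_\infty .
\end{equation}
For integrable $f\ge0$, both terms of $\cL_n(f)$ lie in $[0,n\av f]$, so $|\cL_n(f)|\le n\av f$. Apply the two bounds to $\min(f,t)$ and $(f-t)_+$ respectively, and minimize over $t$. \qed

\subsection{Proof of Corollary \ref{cor}}

With $\varrho$ as in the proof of Lemma \ref{integral},
\begin{equation}\label{Isplit}
\cI=\theta\av c+(f(0)-\theta)\av{c^2}+\av{(f-f(0))c^2},\qquad
\av{c^k}=\frac1\pi\int_0^\infty\frac{\varrho(y)\dd y}{(1+\nu y^{2d})^k}.
\end{equation}

\emph{Part (1).} Here $\nu\asymp n^{2d-1}$. Put $d'=\min(d,1)$. For $k=1,2$, the function $h^{2d'}(1+\nu y^{2d})^{-k}$ is at most $y^{-2d'}$. It tends to $y^{-2d}$ if $k=1$ and $d\le1$, and to zero otherwise. By \eqref{dini} and dominated convergence, the last term of $\cI$ is $o(h^{-2d'})$.

Replacing $\varrho$ by $1$ in the other two terms gives
\[
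\frac{\sfc_1}h+\sfc_2\frac{h^{2d-1}}{n^{2d-1}-1}=\frac{\sfc_1}h+\sfc_2\Big(\frac hn\Big)^{2d-1}+O\Big(\frac1{h\nu}\Big).
\]
The function $|\varrho(y)-1|y^{-2d'}$ is integrable. For $d>1$ the error in this replacement is therefore $o(h^{-2})$. For $d\le1$ it is
\[
\frac{\sigma_\gamma^2}\pi\int_0^\infty(\varrho(y)-1)y^{-2d}\dd y+o(\nu^{-1})=\sigma_\gamma^2\frac{\Gamma(1-2d)}{\Gamma(1-d)^2}+o(\nu^{-1}).
\]
To evaluate the integral, observe that
\[
\frac1\pi\Big\{\int_0^2(\varrho(y)-1)y^{-2d}\dd y+\frac{2^{1-2d}}{1-2d}\Big\}
\]
is meromorphic in $\operatorname{Re}d<3/2$, and equals $\av{s^{-d}}=\Gamma(1-2d)/\Gamma(1-d)^2$ for $d<1/2$. The continuation vanishes at $d=1$. Finally, $1/n=o(1/\nu)$ for $d<1$, and $h^{-2}=O(1/n)$ for $d\ge1$. Theorem \ref{main}(2) and \eqref{scale} give the result.

\emph{Part (2).} We have $\nu\asymp\int_1^nx^{2d-2}\dd x$, which tends to infinity and is $n^{o(1)}$. Also $\av{c^2}=O(1/h)$. Theorem \ref{finite}(2) and Lemma \ref{integral} with $m=1$ give
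\[
\cR_n(1,\nu)=\theta\av c+O(1/h)\sim\frac\theta{\pi h}\int_1^hx^{-2d}\dd x=\frac{\sigma_\gamma^2}\pi\,\frac{h^{2d-1}-1}{2d-1}.
\]
Now insert \eqref{scale}.

\emph{Part (3).} Write $\cI=\av{fc^2}+\theta\av{c-c^2}$ and substitute $u=x/h$. By dominated convergence, these two terms are asymptotic to the two stated terms, whose orders are $h^{2\alpha-1}$ and $\theta/h$. Taking $t$ to be a large multiple of $n^{2\alpha}$ gives $M_n(f)=O(n^{2\alpha})$. The error in Theorem \ref{finite}(2) is then $O(n^{2\alpha-1}+\theta/n)$, which is negligible because $h/n\to0$. \qed

\end{document}
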